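# Enforcing convex constraints asynchronously: a logarithmic threshold for Dykstra-type algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection layers allow a neural network to satisfy convex constraints, and on sparse problems they can be evaluated by the Component-Averaged Dykstra (CAD) algorithm. Rashwan, Briggs, Budd and Kreusser identified the limit of CAD when all $m$ constraints are processed at every step. We determine how far this synchronisation can be relaxed. For arbitrary intersecting closed convex sets, the limit is unchanged if the gaps between visits to a constraint near step $k$ are $O((\log k)^{1+1/(m-2)})$. We then show that the best possible exponent is exactly $2$ for three sets and is $1+\Theta(1/m)$ in general. The counterexamples also cover the classical Dykstra algorithm: for three sets in finite dimension, each visited infinitely often, it can converge to a point other than the projection.

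## 1 Introduction

Learned models are often required to return a point in an intersection $C=C_1\cap\dots\cap C_m$ of simple convex sets. Dykstra's algorithm [2] computes the nearest such point from projections onto the individual sets, and its component-averaged form [3] takes advantage of constraints that involve few variables. Rashwan et al. [1] use CAD inside a graph neural network. Their main theorem states that it converges to a weighted projection onto $C$, with no constraint qualification. The proof reduces CAD to the two-set algorithm in a product space, and so requires all constraints to be updated together. When projections have very different costs, one would prefer to update some constraints less often than others.

Much of the theory of Dykstra's algorithm rests on its interpretation as block coordinate descent on a dual problem [4, 5]. For the cyclic order, this gives rates for polyhedra [6] and for cone-reducible sets [7]; see [8] for recent contraction estimates. Non-cyclic orders are studied in [9, 10, 11]. The setting closest to ours is Pang's distributed asynchronous method [12], which works in cycles of fixed length.

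Unrestricted orders were considered by Hundal and Deutsch [9]. Their work is sometimes summarised as proving convergence whenever every set is used infinitely often [11, §1.5]. We show that this summary is false for general closed convex sets. We have not had access to the full text of [9], so we make no claim about its precise hypotheses, and we do not rely on it.

Other failures of coordinate and projection methods are known. Powell's example [13] is non-convex. In the convex example of Bolte and Pauwels [14], it is convergence of the iterates that fails. The divergent products of Kopecká and Müller [15] need infinite dimension. Our examples are convex and finite-dimensional, and their iterates converge to the wrong point.

### 1.1 Contributions

1. We extend the convergence theorem of [1] to schedules with unbounded gaps, under an explicit condition on their average length and with no additional assumption on the sets.
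2. We construct three sets for which the exponent in this condition cannot be increased, for both CAD and the classical Dykstra algorithm.
3. We show that the critical exponent for $m$ sets is $1+\Theta(1/m)$. Thus gaps $O(\log k)$ are safe for all instances, while gaps $O((\log k)^{1+\varepsilon})$ are not, for any $\varepsilon>0$.

### 1.2 Overview

Section 2 defines the algorithm. Section 3 states the convergence theorem and its sharpness, and Section 4 concludes. All proofs are in Appendix A.

## 2 A framework for asynchronous projections

### 2.1 Preliminaries

**Convex constraint sets.** The sets $C_1,\dots,C_m\subset\mathbb R^n$ are closed and convex, and $C=\bigcap_iC_i\neq\emptyset$. Membership of $C_i$ depends only on the variables in $N_i\subset\{1,\dots,n\}$. As in [1], put $L_j=\{i:j\in N_i\}$ and $l_j=|L_j|$, and assume $l_j\ge1$. For positive weights $w$, write
$$W=\operatorname{diag}(w),\qquad \|x\|_w^2=\langle Wx,x\rangle,\qquad P_C^w(x)=\operatorname*{arg\,min}_{y\in C}\|y-x\|_w .$$

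**Schedules.** A *schedule* is a sequence of non-empty sets $I_1,I_2,\ldots\subset\{1,\dots,m\}$. For a *window* $J=[a,b)$ of consecutive steps, let $S(J)=\bigcup_{k\in J}I_k$. The window is a *sweep* if $S(J)$ contains every constraint. The *gap* $\tau(k)$ is the length of the shortest sweep starting at $k$, and the schedule is *fair* if all gaps are finite. The *sweep density* at scale $s$ is
$$\rho_s=2^{-s}\cdot\big(\text{largest number of disjoint sweeps in }[2^s,2^{s+1})\big).$$

### 2.2 The asynchronous CAD algorithm

Call $w$ *admissible* if $w_j\ge\max\{1,|I_k\cap L_j|\}$ for all $j,k$. From $x^{(1)}=x$ and $p_i^{(1)}=0$, define
$$
\begin{aligned}
y_i^{(k)}&=\begin{cases}P_{C_i}(x^{(k)}+p_i^{(k)}),&i\in I_k,\\ x^{(k)},&i\notin I_k,\end{cases}\\
p_i^{(k+1)}&=x^{(k)}+p_i^{(k)}-y_i^{(k)},\\
x_j^{(k+1)}&=x_j^{(k)}+\frac1{w_j}\sum_{i\in L_j}\big(y_i^{(k)}-x^{(k)}\big)_j .
\end{aligned}\tag{2.1}
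$$

The choice $w=l$ is always admissible. It makes $x_j^{(k+1)}$ the average of $(y_i^{(k)})_j$ over $i\in L_j$, and gives the CAD algorithm of [1] when every $I_k$ contains all constraints. With $w\equiv1$ and $|I_k|=1$, we obtain the classical Dykstra algorithm in an arbitrary order. Only the activation is asynchronous: an active constraint always reads the current iterate.

## 3 Analysis of the asynchronous CAD algorithm

### 3.1 Convergence

**Theorem 1.** *Let the schedule be fair and $w$ admissible. For every input $x$, the iterates (2.1) converge to $P_C^w(x)$ in each of the following cases.*

*(a) $m\ge3$ and*
$$\sum_s\rho_s^{(m-2)/(m-1)}=\infty.\tag{3.1}$$
*This holds in particular if $\tau(k)=O\big((\log k)^{(m-1)/(m-2)}\big)$.*

*(b) $m\le2$.*

*(c) The relative interiors of the $C_i$ have a common point.*

The theorem of [1] is the case $w=l$, $\rho_s\equiv1$. The rescaling used there also carries over: with input $W^{-1/2}x$ and sets $W^{-1/2}C_i$, the limit is $W^{-1/2}P_C(x)$.

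Part (a) is the main assertion. Condition (3.1) concerns only averages, so it allows individual gaps to be arbitrarily long. Parts (b) and (c) are of a classical kind, and are included to show where no such condition is needed. The proof is in Appendix A.1. Its key step bounds how far the iterate can travel while only $r$ constraints are in use.

### 3.2 Sharpness

**Theorem 2.** *Fix either $w=l$ or $w\equiv1$. In each case below there are an instance and a schedule with $|I_k|=1$ for which the iterates (2.1) converge to a point of $C$ different from $P_C^w(x)$.*

*(a) For any $\varepsilon>0$: one compact convex set and two coordinate subspaces, with $\tau(k)=O((\log k)^{2+\varepsilon})$.*

*(b) For any integer $d\ge1$: one compact convex set and $24d+73$ coordinate hyperplanes, with $\tau(k)=O((\log k)^{1+4/d})$.*

The sets in (a) satisfy $\operatorname{dist}(\cdot,C)^2\le\sum_i\operatorname{dist}(\cdot,C_i)^2$ everywhere. A global linear error bound therefore cannot replace the hypothesis of Theorem 1(c). Since the wrong limit is feasible, a stopping test based on feasibility does not detect the failure.

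Let $\gamma_m$ be the supremum of all $\gamma$ such that $\tau(k)=O((\log k)^\gamma)$ guarantees convergence to $P_C^w(x)$ for all instances with $m$ sets, in every finite dimension.

**Corollary 3.** *For both CAD and the classical Dykstra algorithm, and every $m\ge3$,*
$$1+\frac1{m-2}\ \le\ \gamma_m\ \le\ 1+\min\Big\{1,\frac{200}m\Big\}.$$
*In particular, $\gamma_3=2$.*

These results are proved in Appendices A.2–A.5.

## 4 Conclusion

CAD keeps its limit under schedules with unbounded gaps, but without a constraint qualification fairness is not enough. The critical growth of the gaps is $(\log k)^{1+\Theta(1/m)}$, with exponent exactly $2$ for three sets. We have not determined the exact value of $\gamma_m$ for $m\ge4$.

## A Proofs

We write $f\lesssim g$ for $f\le cg$, and $f\asymp g$ for bounds in both directions. In A.1 the constants may depend on the instance and the run, but not on the step or window. In the constructions they depend only on $d$.

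### A.1 Convergence proof

We use the dual function of [4, 5]. The idea of comparing the growth of the corrections with their square-summable increments comes from [2].

Translate so that $P_C^w(x)=0$. The support functions $\sigma_i(p)=\sup_{y\in C_i}\langle p,y\rangle$ are then non-negative. For $p=(p_1,\dots,p_m)$, set
$$X(p)=x-W^{-1}\sum_ip_i,\qquad F(p)=\tfrac12\|X(p)\|_w^2+\sum_i\sigma_i(p_i),\qquad F_k=F(p^{(k)}).$$
Each $p_i^{(k)}$ is supported on $N_i$, so $x^{(k)}=X(p^{(k)})$. It therefore suffices to prove $F_k\to0$.

The support function of $C$ vanishes at $Wx$. It is the lower semicontinuous hull of the infimal convolution of the $\sigma_i$ [18, Corollary 16.4.1]. Hence $\inf F=0$.

Put $\delta_k=\|p^{(k+1)}-p^{(k)}\|$. For $J=[a,b)$, define
$$\mathcal E(J)=F_a-F_b,\qquad \operatorname{osc}(J)=\sqrt{\mathcal E(J)}+\max_{a\le k,k'\le b}\|x^{(k)}-x^{(k')}\|.$$

**Lemma 4.**

*(i) We have $\|x^{(k+1)}-x^{(k)}\|\le\delta_k$ and $\delta_k^2\le2(F_k-F_{k+1})$.*

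*(ii) If $J=[a,b)$ and $p_i=p_i^{(b)}$ for all $i\notin S(J)$, then*
$$F_b-F(p)+\tfrac12\|X(p)-x^{(b)}\|^2\le\sqrt{2m}\,\operatorname{osc}(J)\,\|p-p^{(b)}\|.$$

*(iii) During a run of steps with $I_k=\{i\}$, the correction $p_i$ is iterated by a fixed contraction with factor $1-1/\max_jw_j$.*

*Proof.* Suppose that $p,p'$ agree outside $S$, and that $y_i\in C_i$ attains $\sigma_i(p_i')$ for $i\in S$. Expanding the square gives
$$F(p)\ge F(p')+\sum_{i\in S}\langle y_i-X(p'),p_i-p_i'\rangle+\tfrac12\|X(p)-X(p')\|_w^2.\tag{A.1}$$
For $i\in I_k$, the point $y_i^{(k)}$ attains $\sigma_i(p_i^{(k+1)})$.

(i) Admissibility and Cauchy–Schwarz give $\|x^{(k+1)}-x^{(k)}\|_w\le\delta_k$. With $p=p^{(k)}$ and $p'=p^{(k+1)}$, inequality (A.1) becomes
$$F_k-F_{k+1}\ge\delta_k^2-\tfrac12\|x^{(k+1)}-x^{(k)}\|_w^2\ge\tfrac12\delta_k^2.$$

(ii) For $i\in S(J)$, take $y_i=y_i^{(k)}$, where $k$ is the last step of $J$ that uses $i$. Then $\|y_i-x^{(b)}\|\le\delta_k+\|x^{(k)}-x^{(b)}\|\le\sqrt2\operatorname{osc}(J)$. Apply (A.1) with $p'=p^{(b)}$.

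(iii) The vector $u=x^{(k)}+W^{-1}p_i^{(k)}$ is constant during the run. The update is $p_i\mapsto(I-P_{C_i})(u+(I-W^{-1})p_i)$, and $I-P_{C_i}$ is nonexpansive. ∎

The quantity $\operatorname{osc}$ is subadditive over adjacent windows, and is at most $3\sqrt{\mathcal E}$ on a single step. Moreover, if $M$ disjoint windows $J_i\subset J$ satisfy $\operatorname{osc}(J_i)^2\lesssim|J_i|^\alpha\mathcal E(J_i)$ with $0\le\alpha\le1$, then Cauchy–Schwarz and concavity give
$$\sum_i\operatorname{osc}(J_i)\lesssim\big(M^{1-\alpha}|J|^\alpha\mathcal E(J)\big)^{1/2}.\tag{A.2}$$

**Lemma 5.** *If $1\le r\le m$ and $|S(J)|\le r$, then $\operatorname{osc}(J)^2\lesssim|J|^{(r-1)/(r+1)}\mathcal E(J)$.*

*Proof.* Write $J=[a,b)$, $\ell=|J|$ and $\mathcal E=\mathcal E(J)$. By Lemma 4(i), the vectors $p^{(k)}$ with $a\le k\le b$ are within $\sqrt{2\ell\mathcal E}$ of each other. Let $J'\subset J$ be a window with $S(J')=S(J)$. Applying Lemma 4(ii) to $J'$ and each of these vectors yields
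$$\operatorname{osc}(J)^2\lesssim\mathcal E+\operatorname{osc}(J')\sqrt{\ell\mathcal E}.\tag{A.3}$$
For $r=1$, take $J'$ to be a single step with $\mathcal E(J')\le\mathcal E/\ell$.

For the induction step we may assume $|S(J)|=r\ge2$. From the left, cut $J$ into shortest windows $J_1,\dots,J_M$ that use all of $S(J)$, leaving a possibly empty remainder $J_{M+1}$. Apart from its last step, each piece uses at most $r-1$ constraints. Thus (A.2) applies with $\alpha=(r-2)/r$. With $t=\ell/M\ge1$, it gives
$$\operatorname{osc}(J)^2\le\Big(\sum_i\operatorname{osc}(J_i)\Big)^2\lesssim\ell\,t^{-2/r}\mathcal E.$$
One of $J_1,\dots,J_M$ contributes at most a fraction $1/M$ of the sum. Using it as $J'$ in (A.3) gives
$$\operatorname{osc}(J)^2\lesssim t^{(r-1)/r}\mathcal E.$$
The geometric mean of these two bounds, with weights $\frac{r-1}{r+1}$ and $\frac2{r+1}$, eliminates $t$ and proves the claim. ∎

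**Proof of Theorem 1.** Suppose that $F_k\downarrow F_\infty>0$, and fix $\bar p$ with $F(\bar p)\le F_\infty/2$. By Lemma 4(ii), every sweep $J=[a,b)$ satisfies
$$1\lesssim\operatorname{osc}(J)\,\|p^{(b)}-\bar p\|.\tag{A.4}$$

(a) In an inclusion-minimal sweep of at least two steps, the first and last steps each contain a constraint used nowhere else in the sweep. The steps between them therefore use at most $m-2$ constraints. By Lemma 5, every minimal sweep satisfies $\operatorname{osc}(J)^2\lesssim|J|^\alpha\mathcal E(J)$ with $\alpha=\frac{m-3}{m-1}$.

Let $\mathcal E_s=\mathcal E([2^s,2^{s+1}))$, so that $\sum_s\mathcal E_s<\infty$. If $\rho_s>0$, this window contains $2^s\rho_s$ disjoint minimal sweeps. By (A.2), one of them satisfies
$$\operatorname{osc}(J)\lesssim\rho_s^{-(m-2)/(m-1)}\,2^{-s/2}\mathcal E_s^{1/2}.$$
At its endpoint $b$, Lemma 4(i) gives
$$\|p^{(b)}-\bar p\|\lesssim2^{s/2}c_s,\qquad c_s=2^{-s/2}+\sum_{j\le s}2^{(j-s)/2}\mathcal E_j^{1/2}.$$
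The sequence $(c_s)$ is square-summable by Young's convolution inequality. Now (A.4) gives $\rho_s^{(m-2)/(m-1)}\lesssim c_s\mathcal E_s^{1/2}$. The right side is summable, contradicting (3.1).

Finally, the stated bound on $\tau$ implies $\rho_s\gtrsim s^{-(m-1)/(m-2)}$ for large $s$, and hence (3.1).

(b) Divide the steps into consecutive groups $G_1,G_2,\dots$, each either a single step using all constraints or a maximal run using one of two constraints. Any two consecutive groups form a sweep. By Lemma 4(i) and (iii), $\sum_{k\in G_j}\delta_k\lesssim\sqrt{\mathcal E(G_j)}$. Hence $\operatorname{osc}(G_j)\lesssim\sqrt{\mathcal E(G_j)}$, and $\|p\|\lesssim\sqrt j$ at the end of $G_{j+1}$. Then (A.4) gives $\mathcal E(G_j)+\mathcal E(G_{j+1})\gtrsim1/j$, contradicting summability.

(c) Let $V_i=\operatorname{span}C_i$, and let $c$ be a common relative interior point. For some $\varepsilon>0$,
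$$\sigma_i(p_i)\ge\langle p_i,c\rangle+\varepsilon\|P_{V_i}p_i\|.$$
Both $F_k$ and $\sum_ip_i^{(k)}$ are bounded. So the linear map $Tp=\big((P_{V_i}p_i)_i,\sum_ip_i\big)$ is bounded along the iterates.

The functions $F$ and $X$ depend on $p$ only through $Tp$. For each $S$, the restriction of $T$ to the blocks in $S$ has a bounded right inverse on its range. In deriving (A.3) and (A.4), we may therefore replace the comparison vector in Lemma 4(ii) by one with the same image under $T$, at bounded distance from $p^{(b)}$. These inequalities become
$$\operatorname{osc}(J)^2\lesssim\mathcal E(J)+\operatorname{osc}(J'),\qquad\text{and}\qquad 1\lesssim\operatorname{osc}(J)\ \text{ for sweeps}.$$
In the first, let $J'$ be the shortest initial part of $J$ that uses all of $S(J)$. Induction on $r=|S(J)|$ gives $\operatorname{osc}(J)\lesssim\mathcal E(J)^{2^{-r-1}}$. For late sweeps this tends to zero, contradicting the second inequality. ∎

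### A.2 Common setting of the counterexamples

As in [14, 16], we prescribe a trajectory and then fit a convex object to it.

The variables are $x=(\xi,z)\in\mathbb R^N\times\mathbb R$. Partition the coordinates of $\xi$ into $m-1$ blocks, with coordinate projections $\Pi_i$, and let
$$C_i=\{\Pi_i\xi=0\}\quad(i<m),\qquad C_m=K,$$
where the compact convex *hub* $K$ involves all variables. We also list $z$ in $N_1$. (A bound on $z$ that never binds can be added to $C_1$ to make this dependence real.) Then $l\equiv2$, so both algorithms have constant weights $w\equiv\omega\in\{1,2\}$, and $P_C^w=P_C$.

From now on, $x$ denotes the current iterate. Put $u=x+p_m/\omega$, which initially equals the input. There are two kinds of step.

- A *side step* uses some $i<m$. It subtracts $(\Pi_i\xi,0)/\omega$ from both $x$ and $u$.
- A *hub step* uses $K$. It leaves $u$ unchanged and at least halves $\|x-P_K(u)\|$. This follows from Lemma 4(iii), whose contraction has fixed point $p_m=\omega(u-P_K(u))$.

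**Lemma 6.** *For each $d\ge1$ there are vectors $e_s,f_s\in\mathbb R^{d+3}$, $s\ge1$, such that the $e_s$ are bounded with first coordinate $1$, and*
$$\|f_s\|\lesssim s^{2/d},\qquad\langle f_s,e_s\rangle=1,\qquad\langle f_s,e_j\rangle\le-1\quad(j\ne s).$$

*Proof.* List the points $2^{-i}(\nu,1)$, with $i\ge0$ and $\nu\in\{0,\dots,2^i-1\}^d$, as $b_1,b_2,\dots$ in order of increasing $i$. A point $b_s$ of level $i$ is at distance at least $2^{-i-1}\ge s^{-1/d}/4$ from all the others. Put $e_s=(1,b_s,\|b_s\|^2)$, and define $f_s$ by the identity
$$\langle f_s,(1,b,\|b\|^2)\rangle=1-32s^{2/d}\|b-b_s\|^2\qquad(b\in\mathbb R^{d+1}).\qquad∎$$

### A.3 Three sets: proof of Theorem 2(a)

The correction of the hub will travel to infinity along a polygon, moving in the two blocks alternately. Along each edge, the hub keeps returning the same point.

**Step 1: the points.** Choose $d$ so that $\beta=2/d\le\min\{1/10,\varepsilon/4\}$. Take two blocks of size $d+3$, and read the index of $\Pi_s$ modulo $2$. Place $a_s=2^se_s$ and $g_s=2^{-s}f_s$ in block $s$. For $s\ge s_0$, with $s_0$ sufficiently large, set
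$$Q_s=a_{s-1}+a_s,\qquad D_s=Q_{s+1}-Q_s,\qquad\eta_s=4^{-s}s^{-1-\beta},\qquad y_s=\alpha_s(g_s-\eta_sD_s).$$
The numbers $\alpha_s\in[1/2,2]$ will be chosen inductively, starting from $\alpha_{s_0}=1$.

The vector $D_s$ lies in block $s+1$, and
$$\|D_s\|\asymp2^s,\qquad\|g_s\|\gtrsim2^{-s},\qquad\|g_s\|+\|y_s\|\lesssim2^{-s}s^\beta .$$
Also $\langle g_{s-1},D_s\rangle\le-1$ and $\langle g_{s+1},D_s\rangle\ge1$. Consequently,
$$
\begin{aligned}
-\langle\Pi_{s+1}y_{s-1},y_s-y_{s-1}\rangle&=\alpha_{s-1}^2\|g_{s-1}\|^2+O(4^{-s}/s)\gtrsim\eta_s,\\
-\langle\Pi_{s+1}y_s,y_s-y_{s-1}\rangle&=\alpha_s\eta_s\big(-\alpha_{s-1}\langle g_{s-1},D_s\rangle-\alpha_s\eta_s\|D_s\|^2\big)\gtrsim\eta_s,\\
-\langle\Pi_{s+1}y_s,y_{s+1}-y_s\rangle&=\alpha_s\eta_s\big(\alpha_{s+1}\langle g_{s+1},D_s\rangle+\alpha_s\eta_s\|D_s\|^2\big)\gtrsim\eta_s,
\end{aligned}\tag{A.5}
$$
where the first two lines are for $s>s_0$.

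**Step 2: an auxiliary run.** We define a run in phases $s\ge s_0$. In phase $s$, hub steps project onto the segment $[y_{s-1},y_s]\times\{0\}$, with the convention $y_{s_0-1}=y_{s_0}$. Step 4 will show that these are all projections onto one set $K$. Write $p$ for the $\xi$-part of the hub correction.

The input is $(y_{s_0}+Q_{s_0}/\omega,1)$. Begin with hub steps onto $\{(y_{s_0},0)\}$ until $\|\xi-y_{s_0}\|$ and $\|p-Q_{s_0}\|$ are at most $2^{-s_0}$. The corrections they produce are positive multiples of $(Q_{s_0},\omega)$.

A *round* is a side step followed by a hub step. A *cycle* of phase $s$ has $\ell_s=\lceil s^{2+4\beta}\rceil$ rounds. Its last round uses block $s$, and the others use block $s+1$. Put $\kappa=\omega/(2\omega-1)$. The phase consists of the fewest cycles whose total number of rounds $T_s$ satisfies $\kappa\alpha_s\eta_sT_s\ge1$. Thus $T_s\asymp4^ss^{1+\beta}$, and
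$$\tau(k)=O((\log k)^{2+4\beta}).$$

Side steps do not increase $\|\xi\|$. A hub step returning $(y,0)$ replaces $\xi$ by $(1-1/\omega)\xi+y/\omega$. Hence $\|\xi\|\lesssim2^{-s}s^\beta$ throughout phase $s$, and $z$ decreases from $1$ to $0$. The iterates converge to $(0,0)$.

**Step 3: the path of the correction.** In a round using block $s+1$ and returning $(y,0)$, substitution in (2.1) gives
$$\Delta p=-\kappa\Pi_{s+1}y-\big(\kappa(\omega-1)\Pi_{s+1}+\omega\Pi_s\big)\Delta\xi.$$
In the last round of a cycle, $\Delta p=O(2^{-s}s^\beta)$. The terms in $\Delta\xi$ telescope. So over any $T$ consecutive rounds of phase $s$,
$$\Delta p=-\kappa\sum\Pi_{s+1}y+O\big((1+T/\ell_s)2^{-s}s^\beta\big),\tag{A.6}$$
where the sum is over the returned points. For $s>s_0$, combining this with (A.5) gives constants $c,c'>0$ such that
$$\langle\Delta p,y_s-y_{s-1}\rangle\ge4^{-s}\big(cTs^{-1-\beta}-c's^{2\beta}\big).\tag{A.7}$$

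We will arrange that, at the start of each phase $s>s_0$,
$$\langle p,y_s-y_{s-1}\rangle=-4^{-s}\sqrt s.\tag{A.8}$$
Assume this has been done up to phase $s$. By (A.7), the inner product is positive from the end of the first cycle onwards. The returned point maximises $\langle p,\cdot\rangle$ on the segment, so from then on it is $y_s$. This is also true in phase $s_0$.

By (A.6), the displacement after $T$ rounds of the phase is therefore $\kappa\alpha_s\eta_sTD_s+O(2^ss^{-1-2\beta})$. Summing the errors of all phases so far, we obtain throughout phase $s$
$$p=Q_s+\lambda D_s+O(2^ss^{-1-2\beta}),\qquad\lambda\in[0,1].$$
We may take $\lambda=0$ in the first cycle and $\lambda=1$ at the end of the phase. For every $j\ge s_0$, it follows that
$$\langle p,g_j-\eta_jD_j\rangle=\langle Q_s+\lambda D_s,g_j\rangle+O\big(2^{s-j}(j^\beta s^{-1-2\beta}+j^{-1-\beta})\big).\tag{A.9}$$

At the end of the phase, (A.9) equals $1+O(s^{-1-\beta})$ for both $j=s$ and $j=s+1$. So (A.8) for phase $s+1$ holds with some $\alpha_{s+1}=\alpha_s+O(s^{-1-\beta})$. These increments are summable, with constants independent of $s_0$. For large $s_0$, all $\alpha_s$ therefore lie in $[1/2,2]$, which completes the induction.

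**Step 4: the hub.** Since $y_s\to0$, the set
$$K=\overline{\operatorname{conv}}\big(\{(y_s,0):s\ge s_0\}\cup\{(0,1/8)\}\big)$$
is compact. Consider a hub step in phase $s$, with returned point $(y,0)$ and new correction $(p,p_z)$. By (A.9),
$$\langle p,y\rangle\ge\langle p,y_s\rangle\ge1/4.$$
As $p_z=\omega(1-z)\in[0,2]$, we have $p_z/8\le\langle p,y\rangle$.

We also claim that $\langle p,y_j\rangle\le\langle p,y\rangle$ for all $j$. This holds by construction for $j=s-1,s$. The other cases are as follows.

- Let $|j-s|\ge2$. By Lemma 6, the main term of (A.9) is at most $-2^{s-j-1}$. For $j<s$ it dominates the error. For $j>s$ the error is $O(s^{-1-\beta})$. In both cases $\langle p,y_j\rangle\le1/4$.
- Let $j=s+1$, during the first cycle. The main term $\langle Q_s,g_{s+1}\rangle$ is negative, so again $\langle p,y_j\rangle\le1/4$.
- Let $j=s+1$, after the first cycle. All remaining rounds return $y_s$. By the third line of (A.5), the bound (A.7) holds on those rounds for the vector $y_{s+1}-y_s$. Comparing with (A.8) at the end of the phase gives
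$$\langle p,y_{s+1}-y_s\rangle\le-4^{-s-1}\sqrt{s+1}+c'4^{-s}s^{2\beta}<0.$$

Thus $(p,p_z)$ is normal to $K$ at $(y,0)$, and the step is a projection onto $K$. The same check with $(p,p_z)=(Q_{s_0},\omega)$ covers the preliminary steps. The auxiliary run is therefore a run of (2.1).

Here $C=\{0\}\times[0,1/8]$. The projection of the input is $(0,1/8)$, whereas the iterates converge to $(0,0)$. The error bound stated after Theorem 2 follows from $K\subset\mathbb R^N\times[0,1/8]$. ∎

### A.4 Many sets: proof of Theorem 2(b)

We first construct a reference path, and then make the algorithm track it. For real $t\ge t_*$, with $t_*$ large, put
$$R=d+3,\qquad N=24R+1,\qquad M(t)=(\log t)^{1/d},\qquad v(t)=\big(tM(t)^{d+1}\big)^{-1/2},\qquad\Phi(t)=tv(t).$$
Then $-v'\asymp v/t$ and $\Phi'\asymp v$, and $v^2$ is integrable.

**Lemma 7.** *There are locally Lipschitz functions $q,g:[t_*,\infty)\to\mathbb R^N$ and $H:[t_*,\infty)\to\mathbb R$ with the following properties.*

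*(P1) As $t\to\infty$, we have $g\to0$, $H\to0$ and $\langle q,g\rangle\to1$.*

*(P2) For all $s,t\ge t_*$,*
$$D:=\langle q(t),g(t)-g(s)\rangle+H(s)-H(t)\ \gtrsim\ \|g(t)-g(s)\|^2+|H(t)-H(s)|^2.$$

*(P3) Each coordinate $i$ is either always "free", or alternates between free and "locked" intervals whose lengths tend to infinity and are $O(M^{R+1})$. When it is free, $-3v\le g_i\le-v$ and $q_i'\asymp v$. When it is locked, $|q_i'|\lesssim vM^{R+1}/t$.*

*Proof.* The path is built from pairs of *registers*. A register has a position $r$ and a normal $\nu$. Apart from the lowest level, it is almost stationary while its normal is non-zero. The two registers of a pair take turns carrying the normal, and each level times the exchange at the next.

**Step 1: an escaping curve.** Place the vectors $e_s,f_s$ of Lemma 6 in copy number $s\bmod3$ of three copies of $\mathbb R^R$. Define
$$A(t)=\sum_s\min\{1,(2-|\log_2t-s|)_+\}\,\Phi(2^s)e_s,\qquad G(t)=\sum_s(1-|\log_2t-s|)_+\frac{f_s}{\Phi(2^s)}.$$
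By Lemma 6, $\langle A(t),f_s\rangle\le\Phi(2^s)$, with equality if $|\log_2t-s|\le1$. Hence
$$\langle A(t),G(t')\rangle\le1,\qquad\langle A(t),G(t)\rangle=1.\tag{A.10}$$
Also $\|A'\|\lesssim v$, $\|G\|\lesssim M^2/\Phi=vM^R$ and $\|G'\|\lesssim vM^R/t$.

**Step 2: the registers.** Take the arcs $U_+=[0,1]$ and $U_-=[\pi,\pi+1]$ of $\mathbb R/2\pi\mathbb Z$. On this circle, choose Lipschitz functions $\chi_\pm\ge0$ with $\chi_++\chi_-=1$ and $\chi_\pm=0$ on $U_\pm$. Let $\psi_\pm$ be periodic, with slope $1-2\pi$ on $U_\pm$ and slope $1$ elsewhere. Set $\theta_0=0$ and, for $1\le j\le R$,
$$\theta_j(t)=\int_{t_*}^tM^{-j-1},\qquad\vartheta_j^\pm=\theta_j-\frac{\psi_\pm(\theta_{j-1})}M,\qquad t^\pm=t-M^{R+1}\psi_\pm(\theta_R).$$
The registers are
$$
\begin{aligned}
r_j^\pm&=vM^{j+1}(1,\cos\vartheta_j^\pm,\sin\vartheta_j^\pm),&\nu_j^\pm&=vM^{j-1}\chi_\pm(\theta_{j-1})(-1,\cos\vartheta_j^\pm,\sin\vartheta_j^\pm),\\
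r_{R+1}^\pm&=A(t^\pm),&\nu_{R+1}^\pm&=\chi_\pm(\theta_R)G(t^\pm).
\end{aligned}
$$
Concatenate them into $r,\nu\in\mathbb R^{12R}$. By (A.10), $\langle r(t),\nu(t)\rangle=1$.

Level $1$ is always free, and the entries of its normals have size at most $v$. For $j\ge2$, register $(j,\pm)$ is free when $\theta_{j-1}\in U_\pm$, in which case its normal vanishes. It is locked otherwise. Both kinds of interval have length $\asymp M^j$.

For $2\le j\le R$,
$$(\vartheta_j^\pm)'=M^{-j-1}\big(1-\psi_\pm'(\theta_{j-1})\big)+O(1/t).$$
Also $(\vartheta_1^\pm)'=M^{-2}+O(1/t)$ and $(t^\pm)'=1-\psi_\pm'(\theta_R)+O(M^{R+1}/t)$. So every position has speed $O(v)$, and a locked position has speed $O(vM^{R+1}/t)$.

**Step 3: the functions $q,g,H$.** For each scalar coordinate $i$ of $r$, let $\phi_i(t)=B\int_{t_*}^tv\,\mathbf 1_{\{i\text{ free}\}}$. Give $q$ the two coordinates $\phi_i\pm r_i/2$, and give $g$ the corresponding coordinates $-2v\pm\nu_i$. They are free when $i$ is free. Add one more coordinate, always free, and define $H$, by
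$$q_0=B'\Phi-2\sum_i\phi_i,\qquad g_0=-2v,\qquad H(t)=-2B'\int_t^\infty|v'|\Phi.$$
Choosing the constants $B$ and then $B'$ large gives (P3). Moreover,
$$\langle q(t),g(s)\rangle=\langle r(t),\nu(s)\rangle-2B'\Phi(t)v(s).$$
Since $\Phi v\to0$ and $\|g\|\lesssim vM^R\to0$, we obtain (P1).

**Step 4: proof of (P2).** Let $a=\min(s,t)$ and $b=\max(s,t)$. The last identity and (A.10) give
$$
\begin{aligned}
D\ge{}&2B'\int_a^b|v'(u)|\,|\Phi(u)-\Phi(t)|\,du\\
&+\sum_{j=1}^R\sum_\pm(vM^{j+1})(t)\,(vM^{j-1})(s)\,\chi_\pm(\theta_{j-1}(s))\big(1-\cos(\vartheta_j^\pm(t)-\vartheta_j^\pm(s))\big).
\end{aligned}\tag{A.11}
$$
All terms are non-negative.

Suppose first that $b>2a$. We have $|\Phi(u)-\Phi(t)|\gtrsim\Phi(u)$ unless $2/3\le u/t\le3/2$. Since $v$ varies by a bounded factor on dyadic intervals, (A.11) gives $D\gtrsim\int_a^bv^2$. This integral is comparable to the bounded quantity $|H(t)-H(s)|$. It also satisfies
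$$\int_a^bv^2\gtrsim av(a)^2\gtrsim\|g(s)\|^2+\|g(t)\|^2.$$
This proves (P2) in this case.

Now suppose that $b\le2a$. Put $\delta=|s-t|/t$, and evaluate $v$ and $M$ at $t$. Between $s$ and $t$, any fixed product of powers of $v$ and $M$ changes by a relative amount $O(\delta)$. The integral in (A.11) is $\asymp tv^2\delta^2$. Hence
$$vM^R\delta\lesssim\sqrt D,\qquad|H(t)-H(s)|\lesssim tv^2\delta\lesssim\sqrt D.\tag{A.12}$$

Write $[\theta]$ for the distance on the circle between $\theta(s)$ and $\theta(t)$. We claim that
$$vM^j\big([\theta_j]+[\vartheta_j^+]+[\vartheta_j^-]\big)\lesssim\sqrt D\qquad(1\le j\le R).\tag{A.13}$$
We argue by induction, starting from $[\theta_0]=0$. For either sign, the definition of $\vartheta_j^\pm$, the preceding level and (A.12) give
$$vM^j\big|[\vartheta_j^\pm]-[\theta_j]\big|\lesssim vM^{j-1}[\theta_{j-1}]+vM^j\delta\lesssim\sqrt D.$$
For at least one sign, $\chi_\pm(\theta_{j-1}(s))\ge1/2$. For that sign, (A.11) gives $vM^j[\vartheta_j^\pm]\lesssim\sqrt D$. Together these prove (A.13).

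Finally, the changes of the normals between $s$ and $t$ satisfy
$$\|\Delta\nu_j^\pm\|\lesssim vM^{j-1}\big([\theta_{j-1}]+[\vartheta_j^\pm]+\delta\big)\quad(j\le R),\qquad\|\Delta\nu_{R+1}^\pm\|\lesssim vM^R\big([\theta_R]+\delta\big).$$
Also $|\Delta v|\lesssim v\delta$. By (A.12) and (A.13), all of these are $O(\sqrt D)$, which proves (P2). ∎

**Proof of Theorem 2(b).** Use the setting of A.2 with $N=24d+73$ blocks of size one. Increase $t_*$ so that $\langle q,g\rangle-H\ge1/2$.

**The hub.** Put $\Lambda=16\sqrt N$. For a small $\epsilon>0$, let
$$\bar u(t)=(q(t),0),\qquad\bar x(t)=\Big(\epsilon g(t),\sqrt{1+2\epsilon H(t)-\epsilon^2\|g(t)\|^2}\Big),\qquad x^\circ=(0,1-\epsilon/4).$$
As in the interpolation of strongly convex sets [17], we take an intersection of balls:
$$K=\big\{x':\ \langle\bar u(t)-\bar x(t),\bar x(t)-x'\rangle\ge\Lambda\|\bar x(t)-x'\|^2\ \text{ for all }t\ge t_*\big\}.$$
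For $x'=(\xi',z')$, the inner product in this definition equals
$$\langle q(t),\epsilon g(t)-\xi'\rangle+\tfrac12\|x'\|^2-\tfrac12-\epsilon H(t)-\tfrac12\|\bar x(t)-x'\|^2.$$
At $x'=\bar x(s)$ this is $\epsilon D-\frac12\|\bar x(t)-\bar x(s)\|^2$, and (P2) gives $\|\bar x(t)-\bar x(s)\|^2\lesssim\epsilon^2D$. At $x'=x^\circ$ it is at least $\epsilon/4-O(\epsilon^2)$, while $\|\bar x(t)-x^\circ\|=O(\epsilon)$. We can therefore fix $\epsilon$ so small that $K$ contains $x^\circ$ and every $\bar x(s)$.

For any $u$, add the defining inequality at $x'=P_K(u)$ to $\langle u-x',x'-\bar x(t)\rangle\ge0$. This gives
$$\|P_K(u)-\bar x(t)\|\le\|u-\bar u(t)\|/\Lambda.\tag{A.14}$$

**The schedule.** Choose $h>0$ small compared with $\epsilon$, and then $t_0$ large. The input is $\bar u(t_0)$. Let $u$ be the running vector of A.2, whose last coordinate stays $0$. For $t=t_0,t_0+h,t_0+2h,\dots$, put $E_i=q_i(t)-u_i$ and perform the following round.

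1. Take hub steps, at least one, until $\|x-P_K(u)\|\le\epsilon v(t)/4$.
2. Take one side step for each coordinate $i$ that is free at time $t$ and has $E_i\ge0$.

We prove by induction that, at the start of each round,
$$-4\epsilon v\le E_i\le\epsilon v/5\qquad\text{for all }i.\tag{A.15}$$
Initially $E_i=0$. In a round where (A.15) holds, (A.14) shows that $\|x-\bar x(t)\|\le\epsilon v/2$ after the hub steps. By (P3), each side step then increases $u_i$ by an amount in $[\epsilon v/4,\,7\epsilon v/2]$.

Over a time span $O(M^{R+1})$, the function $v$ changes by a factor $1+o(1)$, and the total variation of $q_i$ while locked is $o(v)$. We use both facts to propagate (A.15).

For the upper bound, $E_i<0$ after every round in which $i$ is free. From such a round, or from $t_0$, to the next such round, there elapse at most $2h$ units of free time and one locked interval. So $q_i$ gains at most $O(hv)+o(v)\le\epsilon v/5$.

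For the lower bound, $E_i\ge-7\epsilon v/2$ just after a side step on $i$, and also at $t_0$. By (P3), within a further time $O(M^{R+1})$ the function $q_i$ gains more than $5\epsilon v$. The upper bound therefore forces another side step on $i$ within that time. Until then, $q_i$ falls by at most $o(v)$, so $E_i\ge-4\epsilon v$. This proves (A.15), and shows that every coordinate is used in every time span of length $O(M^{R+1})$.

The side steps of a round move $x$ and $u$ by $O(\epsilon v)$. Each hub step at least halves $\|x-P_K(u)\|$, so every round after the first has a bounded number of steps. Thus the step number $k$ is comparable to $t$ for large $t$, and
$$\tau(k)=O(M^{R+1})=O\big((\log k)^{1+4/d}\big).$$

In every round after the first, all iterates are within $O(v)$ of $\bar x(t)$. They therefore converge to $(0,1)\in C$. But $x^\circ\in C$ is strictly closer to the input $(q(t_0),0)$. ∎

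### A.5 Proof of Corollary 3

The lower bound is Theorem 1(a).

A counterexample extends to any larger number of sets. Give each additional constraint its own new variable, choose the input to satisfy it, and activate the additional constraints in turn after every original step. The order of growth of the gaps is unchanged.

Theorem 2(a) now gives $\gamma_m\le2$ for all $m\ge3$. For $m\ge200$, Theorem 2(b) with $d=\lfloor(m-74)/24\rfloor$ gives
$$\gamma_m\le1+\frac4d\le1+\frac{96}{m-97}\le1+\frac{200}m.\qquad∎$$
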